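# GMRES CONVERGENCE WITH A TRIMMED EIGENVECTOR CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonsingular diagonalizable matrix $A=X\Lambda X^{-1}$, the classical GMRES bound multiplies a min-max polynomial problem on the eigenvalues by the condition number $\kappa(X)$. We study the trimmed condition number $\kappa_k(X)$, obtained by discarding $k$ extreme singular values of $X$. We prove that if GMRES halves every initial residual within $d$ steps, then the classical bound holds with $\kappa_k(X)$ in place of $\kappa(X)$, after a delay of $kd$ steps and up to a factor depending only on $k$ and $d$. The delay $kd$ cannot be shortened in general, and the factor becomes one after a delay of $\mathcal O(kd\log(d+1))$ steps. The order and norm of $A$ and the discarded singular values enter only through $d$. For matrices with positive semidefinite Hermitian part and spectrum in a given positive interval, we determine the exact asymptotic worst case: each discarded singular value costs one iteration and an explicit factor between $2$ and $3+2\sqrt2$. The analysis also gives a dimension-free eigenvalue perturbation bound in terms of $\kappa_k(X)$ and $\|A\|$, with exponent $1/(k+1)$.

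**Key words.** GMRES convergence, eigenvector ill-conditioning, weighted min-max polynomial problem, Blaschke product

**AMS subject classifications.** 65F10, 15A60, 41A10

## 1. Introduction.

Given a linear system

$$Ax=b$$

with $A\in\mathbb C^{n\times n}$ nonsingular, and an initial residual $r_0$, the GMRES method [16] produces in exact arithmetic residuals satisfying $\|r_m\|=\min_{p\in\mathbb P_m^*}\|p(A)r_0\|$. Here $\mathbb P_m^*$ is the set of polynomials of degree at most $m$ with $p(0)=1$, and norms are Euclidean. Throughout the paper $A=X\Lambda X^{-1}$ with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. We write

$$\varphi_m=\max_{\|r_0\|=1}\|r_m\|,\qquad \psi_m=\min_{p\in\mathbb P_m^*}\|p(A)\|,\qquad E_m=\min_{p\in\mathbb P_m^*}\max_i|p(\lambda_i)|.$$

The first two quantities are the worst-case and the ideal GMRES values [13]. The classical estimate is

$$\frac{\|r_m\|}{\|r_0\|}\le\varphi_m\le\psi_m\le\kappa(X)E_m. \tag{1.1}$$

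It remains the standard way to extend eigenvalue-based results to nonnormal matrices; see [7] for a recent example. Some dependence on $X$ is necessary, since every spectrum is compatible with every nonincreasing convergence curve [12]. However, a single tiny singular value of $X$ can make (1.1) useless.

Sacchi and Simoncini [17] asked how GMRES behaves when the ill-conditioning of $X$ is confined to a few directions. They treated eigenbases that are orthonormal except for one block of nearly dependent vectors. For these they replaced $\kappa(X)$ by constraints that force the polynomial to take nearly equal values at the affected eigenvalues. They also observed an initial stagnation whose length matched the number of constraints. For a general eigenbasis they found that the ill-conditioning can spread to other blocks, and they did not give a bound.

Other localized estimates use eigenvalue condition numbers or norms of spectral projectors, as developed by Embree [9], or treat outlying eigenvalues separately [5]. One small singular value of $X$ can, however, make every eigenvalue ill-conditioned. Estimates for compact or low-rank perturbations [4], [6], [14] involve the size of the perturbation, or concern perturbations of the identity. Matalon and Spillane [15] use the whole spectrum of a weight matrix to characterize which pairs of weighted and unweighted convergence curves can occur. Their result concerns the existence of a system with these curves, whereas here the system is given.

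Our aim is to answer the question of [17] for arbitrary eigenbases. If $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $X$, define

$$\kappa_k(X)=\min_{\substack{i,j\ge0\\ i+j=k}}\frac{\sigma_{i+1}}{\sigma_{n-j}},\qquad 0\le k\le n-1. \tag{1.2}$$

These numbers are nonincreasing, from $\kappa_0(X)=\kappa(X)$ to $\kappa_{n-1}(X)=1$. For all such $k$ and all $m\ge0$ we prove

$$\psi_{kd+m}\le\kappa_k(X)E_m\qquad\text{if }\psi_d\le\tfrac13, \tag{1.3}$$

$$\psi_{kd+m}\le\big(30(d+1)^2\big)^k\kappa_k(X)E_m\qquad\text{if }\varphi_d\le\tfrac12, \tag{1.4}$$

$$\psi_{k+m}\le\Big(\frac{4\|A\|}{\min_i|\lambda_i|}\Big)^k\kappa_k(X)E_m\qquad\text{with no further hypothesis.} \tag{1.5}$$

Thus $k$ ill-conditioned directions, however severe, delay the eigenvalue bound by at most $k$ times the initial stagnation length, up to the stated factors. An example shows that this delay is attained. The bounds are uniform in $r_0$, so on the explicit models of [17] the residual-dependent bounds given there can be tighter.

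Section 2 derives a weighted min-max bound, deduces (1.3) and (1.5), and gives the extremal example. Section 3 compares $A$ with a Jordan block of order $k+1$. Section 4 shows that the weighted bound is asymptotically exact, including its constant, for the class of accretive matrices with spectrum in a positive interval. Section 5 proves (1.4), whose hypothesis concerns only actual GMRES residuals. The appendix treats a scalar weighted problem needed in section 4.

## 2. $k$-dimensional ill-conditioning.

### 2.1. The ill-conditioning model.

We regard the ill-conditioning as $k$-dimensional when $\kappa_k(X)$ is moderate. All our results hold for any eigenvector matrix $X$, so its columns may be scaled to advantage.

Suppose that deleting $k$ columns of $X$ leaves the matrix $X'$. Interlacing of singular values gives

$$\kappa_k(X)\le\|X\|/\sigma_{\min}(X'). \tag{2.1}$$

This covers the models of [17], including the rank revealing QR model of [17, section 5], however the deleted columns are coupled to the others. It is not necessary that particular columns be responsible. If $X-X_0$ has rank $r<n/2$, then Weyl's inequalities give $\kappa_{2r}(X)\le\kappa(X_0)$.

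*Example 2.1.* Let

$$A=\begin{bmatrix}D&u\\0&\zeta\end{bmatrix},\qquad D=\mathrm{diag}(\lambda_1,\dots,\lambda_{n-1}),\quad \|u\|=1,$$

where $\zeta$ is not an eigenvalue of $D$. With unit eigenvectors, (2.1) gives $\kappa_1(X)\le\sqrt2$. If the $\lambda_i$ are distinct, the condition number of $\lambda_i$ is $(1+|u_i|^2/|\lambda_i-\zeta|^2)^{1/2}$, and any number of these can be large. Nevertheless, for every function $f$,

$$f(A)(A-\zeta I)=\begin{bmatrix}f(D)(D-\zeta I)&f(D)u\\0&0\end{bmatrix}.$$

A single linear factor removes all the ill-conditioning.

We next show that such factors exist without any triangular structure.

### 2.2. A new convergence analysis for $k$-dimensional ill-conditioning.

Let $\mathcal B_k$ be the set of functions on the open unit disk of the form

$$B(z)=\prod_{l=1}^k\frac{z-a_l}{1-\bar a_lz},\qquad |a_l|\le1.$$

A factor with $|a_l|=1$ is constant, so these are Blaschke products of degree at most $k$.

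The following lemma is a finite-dimensional form of the Adamjan–Arov–Krein principle [1]. It is closely related to the abstract version of Treil and Volberg [20] and to the width theorem of Fisher and Micchelli [11]. We give a direct proof by a realization argument of the kind used in interpolation theory [2].

**LEMMA 2.2.** *Let $T$ have spectral radius less than one. Let $G_1,G_2$ be Hermitian, with $G_l-T^HG_lT\succeq0$ for $l=1,2$. If $G_1-G_2$ has at most $k$ positive eigenvalues, then*

$$B(T)^HG_1B(T)\preceq G_2\qquad\text{for some }B\in\mathcal B_k.$$

*Proof.* Fix $\delta>0$ and factor

$$G_1-T^HG_1T=C_1^HC_1,\qquad G_2-T^HG_2T+\delta I=C_2^HC_2,\qquad G_1-G_2=V^HV-W^HW,$$

where $V$ has $k$ rows. For every $x$,

$$\|VTx\|^2+\|Wx\|^2+\|C_1x\|^2+\delta\|x\|^2=\|Vx\|^2+\|WTx\|^2+\|C_2x\|^2.$$

Hence there is a matrix $M$ with $\|M\|<1$ such that

$$M\begin{bmatrix}V\\WT\\C_2\end{bmatrix}=\begin{bmatrix}VT\\W\\C_1\end{bmatrix}. \tag{2.2}$$

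Partition $M=(M_{ij})_{i,j=1}^2$, grouping the first two block components together. Put

$$J(z)=\mathrm{blkdiag}(zI_k,I),\qquad K(z)=\mathrm{blkdiag}(I_k,zI),\qquad N=J-M_{11}K.$$

On $|z|=1$ both $J$ and $K$ are unitary, so $J-tM_{11}K$ is nonsingular there for $0\le t\le1$. By the argument principle, $\det N$ has exactly $k$ zeros in the disk, as does $\det J=z^k$. Let $B\in\mathcal B_k$ have these zeros. Then $BN^{-1}$ is analytic on the closed disk.

Define $\Theta=M_{22}+M_{21}KN^{-1}M_{12}$. For $|z|=1$, any vector $u$, and $s=N^{-1}M_{12}u$, we have $M[Ks;u]=[Js;\Theta u]$. Since $\|Ks\|=\|Js\|$, it follows that $\|\Theta(z)\|\le1$ on the circle.

Now fix $x$, and let $\xi(z)=(zI-T)^{-1}x$ and $s=[V\xi;W\xi]$. Apply (2.2) to $\xi$ and use $T\xi=z\xi-x$. This gives

$$M\begin{bmatrix}Ks-[0;Wx]\\C_2\xi\end{bmatrix}=\begin{bmatrix}Js-[Vx;0]\\C_1\xi\end{bmatrix}.$$

Solving the first block equation for $s$ and substituting in the second, we obtain

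$$BC_1\xi=B\Theta C_2\xi+e, \tag{2.3}$$

with $e$ analytic on the closed disk.

Let $\Pi$ be the orthogonal projection onto the negative powers of $z$ in $L^2$ of the circle. The function $(B(z)I-B(T))(zI-T)^{-1}$ is analytic on the closed disk, so

$$\Pi(BC_1\xi)=\sum_{l\ge0}z^{-l-1}C_1T^lB(T)x.$$

Apply $\Pi$ to (2.3). Since $\Pi e=0$ and $\|B\Theta\|\le1$ on the circle, Parseval's identity gives

$$\sum_{l\ge0}\|C_1T^lB(T)x\|^2\le\sum_{l\ge0}\|C_2T^lx\|^2.$$

By the definitions of $C_1$ and $C_2$, the terms in $G_1$ and $G_2$ telescope. As $x$ was arbitrary,

$$B(T)^HG_1B(T)\preceq G_2+\delta\sum_{l\ge0}(T^l)^HT^l.$$

Finally let $\delta\to0$ along a sequence for which the parameters $a_1,\dots,a_k$ of $B$ converge. The matrix $B(T)$ depends continuously on these parameters in the closed disk, because the spectral radius of $T$ is less than one. ∎

We can now state the basic estimate.

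**THEOREM 2.3.** *Let $h$ be a function on the spectrum of $A$ with $\max_i|h(\lambda_i)|<1$ and $\|h(A)\|\le1$. For each $0\le k<n$ there is $B\in\mathcal B_k$ such that every function $f$ on the spectrum satisfies*

$$\|B(h(A))f(A)\|\le\kappa_k(X)\max_i|f(\lambda_i)|. \tag{2.4}$$

*Consequently, for every $m$,*

$$\psi_m\le\kappa_k(X)\min_{p\in\mathbb P_m^*}\max_i\frac{|p(\lambda_i)|}{|B(h(\lambda_i))|}, \tag{2.5}$$

*with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.*

*Proof.* Let $i,j$ attain the minimum in (1.2). Put $T=h(A)$, $S=h(\Lambda)$, and $Y=X^{-1}$. Both $T$ and $S$ are contractions, and $YT=SY$, $XS=TX$.

Lemma 2.2 therefore applies to $T$ with $G_1=Y^HY$ and $G_2=\sigma_{n-j}^{-2}I$. It also applies to $S$ with $G_1=X^HX$ and $G_2=\sigma_{i+1}^2I$. We obtain $B_1\in\mathcal B_j$ and $B_2\in\mathcal B_i$ with

$$\|YB_1(T)\|\le\sigma_{n-j}^{-1},\qquad\|XB_2(S)\|\le\sigma_{i+1}.$$

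For $B=B_1B_2$ we have

$$B(T)f(A)=\big(XB_2(S)\big)\,f(\Lambda)\,\big(YB_1(T)\big),$$

which proves (2.4). Taking $f=p/(B\circ h)$ gives (2.5). ∎

The discarded singular values have been replaced by a scalar weight with $k$ parameters, and the same weight serves at every iteration. The first consequence is a general form of the leveling described in [17].

**COROLLARY 2.4.** *Let $p$ be a polynomial with $\|p(A)\|\le\eta$. For each $0\le k<n$ there are numbers $c_1,\dots,c_k$ with $|c_l|\le\eta$ such that, for every $f$,*

$$\Big\|f(A)\prod_{l=1}^k(p(A)-c_lI)\Big\|\le(2\eta)^k\kappa_k(X)\max_i|f(\lambda_i)|. \tag{2.6}$$

*In particular, if $\kappa(\lambda)$ is the norm of the spectral projector of an eigenvalue $\lambda$, then*

$$\prod_{l=1}^k|p(\lambda)-c_l|\le\frac{(2\eta)^k\kappa_k(X)}{\kappa(\lambda)}. \tag{2.7}$$

*Proof.* For $\eta'>\eta$, use Theorem 2.3 with $h=p/\eta'$, and put $c_l=\eta'a_l$. Then

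$$\prod_l(p-c_l)=(B\circ h)\prod_l\eta'(1-\bar a_lh).$$

The last product has modulus at most $(2\eta')^k$ on the spectrum. Letting $\eta'\downarrow\eta$ along a sequence for which the $c_l$ converge proves (2.6). For (2.7), take $f$ to be the indicator function of $\lambda$. ∎

For $k=1$ and two eigenvalues $\alpha,\beta$ with condition numbers of order $1/\varepsilon$, (2.7) gives $|p(\beta)-p(\alpha)|/\varepsilon=\mathcal O(\kappa_1(X)\|p(A)\|)$. This is the balance behind the constraint in [17]. In general, at all sufficiently ill-conditioned eigenvalues, the values of the ideal GMRES polynomial cluster around at most $k$ levels.

We also need the case $p(z)=z$. Let $\mu_l$ be an eigenvalue nearest to $c_l$. Then $|\lambda_i-\mu_l|\le2|\lambda_i-c_l|$ for all $i$, and (2.6) yields

$$\Big\|f(A)\prod_{l=1}^k(A-\mu_lI)\Big\|\le(4\|A\|)^k\kappa_k(X)\max_i|f(\lambda_i)|. \tag{2.8}$$

**THEOREM 2.5.** *Let $0\le k<n$ and $m\ge0$. Then* (1.5) *holds. Moreover, if $\psi_d\le\eta<1$, then*

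$$\psi_{kd+m}\le\Big(\frac{2\eta}{1-\eta}\Big)^k\kappa_k(X)E_m. \tag{2.9}$$

*Proof.* Let $q\in\mathbb P_m^*$ attain $E_m$. For (1.5), estimate the polynomial $q(z)\prod_l(1-z/\mu_l)$ by (2.8). For (2.9), let $p\in\mathbb P_d^*$ attain $\psi_d$, and estimate

$$q\prod_{l=1}^k\frac{p-c_l}{1-c_l}\in\mathbb P^*_{kd+m}$$

by (2.6), using $|1-c_l|\ge1-\eta$. ∎

The choice $\eta=1/3$ gives (1.3). If the field of values of $A$ excludes the origin, then $\psi_1<1$, and (2.9) applies with a delay of only $k$ steps.

*Remark 2.6.* Let $N_A(\tau)$ and $N_\Lambda(\tau)$ be the first indices at which $\psi_m\le\tau$ and $E_m\le\tau$, respectively, and let $d=N_A(1/3)$. Since $E_m\le\psi_m$, for $0<\tau\le1/3$ we have

$$\max\{d,N_\Lambda(\tau)\}\le N_A(\tau)\le kd+N_\Lambda\big(\tau/\kappa_k(X)\big).$$

The sequence $E_m$ is submultiplicative. Hence the initial stagnation and the eigenvalues determine the ideal GMRES iteration count up to a factor depending only on $k$ and $\kappa_k(X)$.

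*Remark 2.7.* The argument also applies to $A=XLX^{-1}$ with $L$ not diagonal, and even not diagonalizable. If some $p\in\mathbb P_d^*$ satisfies both $\|p(A)\|\le\eta$ and $\|p(L)\|\le\eta$, with $\eta<1$, then (2.9) holds with the ideal GMRES value $\psi_m(L)$ in place of $E_m$. This compares left and right preconditioning, or two inner products, when the similarity has few outlying singular values.

### 2.3. An extremal example.

*Example 2.8.* Fix $k,d\ge1$, $m\ge0$, $n>kd+m$, and $0<\varepsilon\le\eta\le1/3$. Let $Ze_i=e_{i+1}$ be the cyclic shift on $e_0,\dots,e_{n-1}$. Define $D=\mathrm{diag}(\delta_i)$ by

$$\delta_{jd}=(\varepsilon^d/\eta)^{k-j}\quad(0\le j<k),\qquad\delta_i=1\ \text{ otherwise},$$

and let $A=I-\varepsilon DZD^{-1}$. An eigenvector matrix is $X=DF$ with $F$ unitary, so $\kappa_k(X)=1$. The eigenvalues lie on $|z-1|=\varepsilon$, so $E_j\le\varepsilon^j$ for all $j$.

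The matrix $(I-A)^d$ has one nonzero entry in each row and column, namely $\varepsilon^d\delta_{i+d}/\delta_i\le\eta$. Thus $\varphi_d\le\psi_d\le\eta$.

Take $r_0=e_0$. For $i<n$ we have $(I-A)^ie_0=w_ie_i$, where $w_{jd}=\eta^j$ for $j<k$, and $w_i=\eta^k\varepsilon^{i-kd}$ for the remaining indices. Expanding a residual polynomial in powers of $1-z$, whose coefficients sum to one, gives $\|r_t\|^{-2}=\sum_{i\le t}w_i^{-2}$ for $t<n$. Therefore

$$\|r_{kd+m}\|\ge\eta^k\varepsilon^m\Big(\frac{\eta^2}{1-\eta^2}+\frac1{1-\varepsilon^2}\Big)^{-1/2}\ge\frac2{\sqrt5}\,\eta^k\varepsilon^m.$$

The power $\eta^k$ in (2.9) is thus the correct one. Moreover, $\|r_{kd+m}\|/E_{m+1}\to\infty$ as $\varepsilon\to0$. Hence the delay $kd$ cannot be replaced by $kd-1$, with any factor depending only on $k,d,\eta$, even for actual GMRES residuals. In this limit the convergence curve begins with $k$ plateaus of length $d$.

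## 3. Comparison with a Jordan block of order $k+1$.

The two-dimensional model of [17] is compared there with a $2\times2$ Jordan block. The next result gives a corresponding statement for every diagonalizable matrix.

**THEOREM 3.1.** *Let $0\le k<n$, and let $\delta=\min_i|z-\lambda_i|$ satisfy $0<\delta\le4\|A\|$. Then*

$$\|(zI-A)^{-1}\|\le(\kappa_k(X)+2)\frac{(4\|A\|)^k}{\delta^{k+1}}.$$

*If $\|\Delta A\|\le2\|A\|$, then every eigenvalue of $A+\Delta A$ lies within*

$$\Big((\kappa_k(X)+2)(4\|A\|)^k\|\Delta A\|\Big)^{1/(k+1)}$$

*of the spectrum of $A$.*

*Proof.* Take $\mu_1,\dots,\mu_k$ from (2.8), and put $\pi_j(z)=\prod_{l\le j}(z-\mu_l)$. Newton's interpolation identity gives

$$(zI-A)^{-1}=\sum_{j=0}^{k-1}\frac{\pi_j(A)}{\pi_{j+1}(z)}+\frac{\pi_k(A)(zI-A)^{-1}}{\pi_k(z)}.$$

The $j$th term of the sum has norm at most

$$(2\|A\|)^j\delta^{-j-1}\le2^{-j}(4\|A\|)^k\delta^{-k-1}.$$

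The last term is bounded by (2.8) with $f(\lambda)=1/(z-\lambda)$. This proves the first assertion. An eigenvalue $z$ of $A+\Delta A$ has $\delta\le4\|A\|$, and either $\delta=0$ or $1\le\|\Delta A\|\,\|(zI-A)^{-1}\|$. The second assertion follows. ∎

Up to constants, $k=0$ is the Bauer–Fike theorem [3] and $k=n-1$ is Elsner's bound [8]. The exponent is optimal for each $k$, because diagonalizable matrices of order $k+1$ have $\kappa_k(X)=1$ and can approach a Jordan block.

## 4. An analysis for accretive matrices with real spectrum.

Fix $0<\alpha<\beta$, an integer $k\ge0$, and $\kappa\ge1$. Let $\mathcal A$ be the class of diagonalizable matrices, of any order $n>k$, that satisfy $A+A^H\succeq0$, have spectrum in $[\alpha,\beta]$, and have an eigenvector matrix with $\kappa_k(X)\le\kappa$. Put

$$\rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},\qquad \Gamma=\bigg(\frac{\sqrt{\alpha+\beta}+\sqrt{2\beta}}{\sqrt\alpha+\sqrt\beta}\bigg)^2.$$

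Note that $2<\Gamma<3+2\sqrt2$.

**THEOREM 4.1.** *Let $\nu=\lceil\sqrt{2\beta/\alpha}\,\rceil$. Every $A\in\mathcal A$ satisfies*

$$\psi_{k\nu+m}\le\kappa E_m,\qquad m\ge0. \tag{4.1}$$

*Moreover, as $m\to\infty$ with $\alpha,\beta,k,\kappa$ fixed,*

$$\sup_{A\in\mathcal A}\varphi_m=(2+o(1))\,\kappa\,\Gamma^k\rho^{m-k}. \tag{4.2}$$

*The same formula holds for $\sup_{A\in\mathcal A}\psi_m$.*

The proof uses the weighted min-max value $W_m(v)$, the measure $\omega$, and the geometric mean $\mathcal G$ defined in the appendix.

*Proof of the upper bounds.* Since $A+A^H\succeq0$, Theorem 2.3 applies with $h(z)=(z-1)/(z+1)$. At a point $\lambda\in[\alpha,\beta]$, each factor of $B\circ h$ has modulus either $1$ or $|\lambda-\zeta|/|\lambda+\bar\zeta|$, for some $\zeta$ with $\operatorname{Re}\zeta>0$. The latter quantity does not increase when $\zeta$ is replaced by $|\zeta|$, and then by the point of $[\alpha,\beta]$ nearest to $|\zeta|$. Hence there are $\xi_1,\dots,\xi_k\in[\alpha,\beta]$ with

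$$|B(h(\lambda))|\ge\prod_{l=1}^k\frac{|\lambda-\xi_l|}{\lambda+\xi_l},\qquad\lambda\in[\alpha,\beta].$$

Using $p(z)=q(z)\prod_l(1-z/\xi_l)$ in (2.5), we obtain

$$\psi_{k+m}\le\kappa\min_{q\in\mathbb P_m^*}\max_i\,(1+\lambda_i/\alpha)^k|q(\lambda_i)|. \tag{4.3}$$

Let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. The polynomial

$$g(z)=\frac{\beta\,(1-T_\nu(1-2z/\beta))}{2\nu^2z}$$

belongs to $\mathbb P_{\nu-1}^*$ and satisfies $(1+\lambda/\alpha)|g(\lambda)|\le2\beta/(\nu^2\alpha)\le1$ on $[\alpha,\beta]$. Including the factor $g^k$ in $q$ proves (4.1).

By (A.3), $\mathcal G(1+\lambda/\alpha)=\Gamma$. Thus (4.3) and (A.2) give the upper bound in (4.2) for $\psi_m$, and hence for $\varphi_m$. ∎

*Proof of the lower bound.* We construct real matrices of order $m+1$. Fix $0<\zeta<\alpha$ and put $s(\lambda)=(\lambda-\zeta)/(\lambda+\zeta)$, $v=s^{-k}$, and $W=W_m(v)$. Dependence on $m$ is suppressed, and limits are taken as $m\to\infty$.

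*Step 1: the eigenvalues.* Choose nodes $\lambda_0,\dots,\lambda_m$ that give equality in (A.1), with Lagrange coefficients $\ell_i$. Let $\Lambda=\mathrm{diag}(\lambda_i)$, $S=s(\Lambda)$, and

$$x_i=\big(W|\ell_i|/v(\lambda_i)\big)^{1/2},\qquad c_i=\operatorname{sign}(\ell_i)\,x_i.$$

Then $\|x\|=\|c\|=1$, and

$$x^TS^{-k}p(\Lambda)c=Wp(0)\qquad\text{whenever }\deg p\le m. \tag{4.4}$$

Call a bounded sequence of vectors $y$ *negligible* if $y^TF(\Lambda)c\to0$ for every continuous $F$ on $[\alpha,\beta]$. Negligibility is preserved by linear combinations with bounded coefficients, and by multiplication by a fixed continuous function of $\Lambda$. Since $W\to0$ and the functions $s^{-k}p$ are dense in $C[\alpha,\beta]$, identity (4.4) shows that $x$ is negligible.

We next show that the probability measures $\sum_ic_i^2\delta_{\lambda_i}$ converge weakly to $\omega$. For continuous real $F$ and real $t$, (A.1) and (A.2) give

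$$\sum_ic_i^2e^{-tF(\lambda_i)}\ge\frac{W_m(v)}{W_m(ve^{tF})}\longrightarrow\exp\Big(-t\int F\,d\omega\Big).$$

Every weak limit point $\mu$ therefore satisfies $\int e^{-tF}d\mu\ge\exp(-t\int F\,d\omega)$ for all real $t$, with equality at $t=0$. Differentiating at $t=0$ gives $\mu=\omega$.

*Step 2: the factor $\kappa$.* Let $q_0=c,q_1,\dots,q_m$ be the orthonormal Lanczos basis of $(\Lambda,c)$. Fix an integer $N\ge2\beta\kappa/\alpha$, and define

$$Zq_j=\big(\kappa^{-1}+(1-\kappa^{-1})\min\{j/N,1\}\big)q_j,\qquad G_0=Z^2.$$

In this basis $\Lambda$ is tridiagonal with entries of modulus at most $\beta$. Hence $\|Z\Lambda Z^{-1}-\Lambda\|\le2\beta\kappa/N\le\alpha$, which implies $G_0\Lambda+\Lambda G_0\succeq0$. For any symmetric $G$,

$$G-SGS=2\zeta(\Lambda+\zeta I)^{-1}(G\Lambda+\Lambda G)(\Lambda+\zeta I)^{-1}. \tag{4.5}$$

Thus $SG_0S\preceq G_0$. Also $\kappa^{-2}I\preceq G_0\preceq I$ and $c^TG_0c=\kappa^{-2}$.

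For each fixed $j$ we have $q_j=P_j(\Lambda)c$, where by Step 1 the polynomial $P_j$ converges to the $j$th orthonormal polynomial of $\omega$. So $q_j^Ty\to0$ for every negligible $y$. Since $G_0$ differs from $I$ only on $q_0,\dots,q_{N-1}$, we get

$$\|G_0^{\pm1}y-y\|\to0\qquad\text{for every negligible }y. \tag{4.6}$$

*Step 3: the $k$ exceptional directions.* Put $y_j=S^jG_0^{-1}x$ and $\gamma=x^TG_0^{-1}x$. By (4.6), each $y_j$ is negligible, $\|y_0\|\to1$, and $\gamma\to1$. For $j=0,\dots,k-1$ make the symmetric rank-one updates

$$\Delta_j=G_j-SG_jS,\qquad u_j=\frac{S^{-1}\Delta_jy_j}{(y_j^T\Delta_jy_j)^{1/2}},\qquad G_{j+1}=G_j+u_ju_j^T.$$

We claim that these are well defined for large $m$, that each $u_j$ is negligible, and that for $0\le j\le k$,

$$SG_jS\preceq G_j,\qquad S^jG_jS^j\preceq G_0,\qquad G_jy_j=S^{-j}x. \tag{4.7}$$

The relations hold for $j=0$. Suppose they hold for some $j<k$, and that $u_0,\dots,u_{j-1}$ are negligible. Then $y_j^TG_jy_j=\gamma$, and

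$$y_j^T\Delta_jy_j\ge\gamma-y_0^TSG_0Sy_0\ge1-s(\beta)^2+o(1).$$

The denominator of $u_j$ is therefore bounded away from zero. Multiplication by $G_j=G_0+\sum_{l<j}u_lu_l^T$ preserves negligibility, so $u_j$ is negligible.

The Cauchy–Schwarz inequality for $\Delta_j\succeq0$ gives $Su_ju_j^TS\preceq\Delta_j$. Hence $SG_{j+1}S\preceq G_j\preceq G_{j+1}$, which proves the first two relations for $j+1$. The third follows from

$$SG_{j+1}y_{j+1}=SG_jSy_j+\Delta_jy_j=G_jy_j.$$

*Step 4: the linear system.* Let $X=G_k^{1/2}$, $A=X\Lambda X^{-1}$, and $r_0=Xc$. Relations (4.5) and (4.7) give $A+A^T\succeq0$. Since $G_k-G_0$ is positive semidefinite of rank at most $k$, we have $\sigma_{k+1}(X)\le1$ and $\sigma_{\min}(X)\ge1/\kappa$. Thus $A\in\mathcal A$. Furthermore,

$$\|r_0\|^2=\kappa^{-2}+\sum_{j<k}(u_j^Tc)^2\to\kappa^{-2},\qquad\|Xy_k\|^2=\gamma\to1.$$

By (4.7) and (4.4), $(Xy_k)^Tp(A)r_0=W$ for every $p\in\mathbb P_m^*$. Consequently

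$$\frac{\|r_m\|}{\|r_0\|}\ge(1+o(1))\,\kappa W=(2+o(1))\,\kappa\rho^m\,\mathcal G(1/s)^k.$$

By (A.3), $\mathcal G(\lambda+\zeta)\to\alpha\Gamma$ and $\mathcal G(\lambda-\zeta)\to\alpha\rho$ as $\zeta\uparrow\alpha$. Taking first $m\to\infty$ and then $\zeta\uparrow\alpha$ completes the proof. ∎

By (4.2), the asymptotic cost of one exceptional direction is $1+\log\Gamma/\log(1/\rho)$ iterations. As $\beta/\alpha\to\infty$, this behaves like $\log(1+\sqrt2)\sqrt{\beta/\alpha}$. The delay $k\nu$ in (4.1) therefore has the correct order.

## 5. The general situation.

The bound (2.9) requires one polynomial that reduces all vectors at once. GMRES chooses a different polynomial for each vector, and Toh [19] showed that $\varphi_d/\psi_d$ can be arbitrarily small. We now prove that the delay $kd$ persists under a hypothesis on $\varphi_d$ alone.

**THEOREM 5.1.** *Suppose that $\varphi_d\le\eta\le1/2$. Then for $0\le k<n$ and $m\ge0$,*

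$$\psi_{kd+m}\le\big(60(d+1)^2\eta\big)^k\kappa_k(X)E_m. \tag{5.1}$$

*Moreover, with $d'=d\lceil16\log_2(d+1)\rceil$,*

$$\psi_{kd'+m}\le\kappa_k(X)E_m. \tag{5.2}$$

A GMRES polynomial can be very large at an eigenvalue that is weakly represented in the initial residual. We avoid this by perturbing the initial residual.

**LEMMA 5.2.** *Suppose that $\varphi_d\le\eta\le1/2$, and let $N=d+1$. For every unit vector $g$ there are a unit vector $u$ and $p\in\mathbb P_d^*$ such that*

$$\|p(A)u\|\le\eta,\qquad|g^H(u-p(A)u)|\ge\tfrac13,\qquad\max_i|p(\lambda_i)|\le9N^2\eta.$$

*Proof.* Select $N$ distinct eigenvalues that maximize the modulus of the Vandermonde determinant, or all distinct eigenvalues if there are fewer. Their Lagrange polynomials are bounded by one on the spectrum. Hence the maximum modulus over the spectrum of a polynomial of degree at most $d$ is at most $N$ times its maximum at the selected points. Let $y_i$ be unit left eigenvectors for these points.

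Let $\xi$ be a centered complex Gaussian vector in the span of the $y_i$, with covariance $I/(8N)$ on that span. By Markov's inequality, $\|\xi\|>1/2$ has probability at most $1/2$. Each $y_i^H\xi$ has density at most $8N/\pi$. Thus the probability that $|y_i^H(g+\xi)|<1/(6N)$ for some selected $i$ is at most $2/9$.

Choose $\xi$ outside both events, and put $u=(g+\xi)/\|g+\xi\|$. Then $|g^Hu|\ge\sqrt3/2$ and $|y_i^Hu|\ge1/(9N)$. Let $p$ be a GMRES polynomial for $u$ at step $d$. The first two assertions follow, since $\sqrt3/2-1/2>1/3$. The third follows from

$$|p(\lambda_i)|\,|y_i^Hu|=|y_i^Hp(A)u|\le\eta$$

at the selected points. ∎

*Proof of Theorem 5.1.* Put $Y=X^{-1}$ and $L=10(d+1)^2\eta$, and let $i,j$ attain the minimum in (1.2). We first construct $q_1\in\mathbb P_{jd}^*$ with

$$\|q_1(\Lambda)Y\|\le(6L)^j/\sigma_{n-j}. \tag{5.3}$$

For $j=0$ take $q_1=1$. For $j\ge1$ we use a variant of the determinant argument for the Cayley–Hamilton theorem. Let the columns of $U\in\mathbb C^{n\times j}$ be the $j$ leading right singular vectors of $Y$, so that

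$$Y=YUU^H+R,\qquad\|R\|=1/\sigma_{n-j}.$$

For $l=1,\dots,j$ in turn, choose a unit vector $g_l$ in the range of $U$ that is orthogonal to $u_t-p_t(A)u_t$ for all $t<l$. Let $u_l,p_l$ be given by Lemma 5.2 for $g_l$. Define

$$F(z)=\big[\,p_l(z)u_l-p_l(A)u_l\,\big]_{l=1}^j,\qquad D(z)=\det\big(U^HF(z)\big).$$

Then $\deg D\le jd$. Each column of $U^HF(0)$ has distance at least $1/3$ from the span of the preceding columns, so $|D(0)|\ge3^{-j}$.

At an eigenvalue $\lambda_t$, the columns of $F(\lambda_t)$ have norm at most $L$. Hadamard's inequality gives

$$|D(\lambda_t)|\le L^j,\qquad\|\operatorname{adj}(U^HF(\lambda_t))\|\le\sqrt j\,L^{j-1}.$$

The row $e_t^TY$ is a left eigenvector of $A$, so $e_t^TYF(\lambda_t)=0$. Substituting the splitting of $Y$ and multiplying by the adjugate, we obtain

$$D(\lambda_t)\,e_t^TYU=-e_t^TRF(\lambda_t)\operatorname{adj}\big(U^HF(\lambda_t)\big).$$

In addition,

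$$\sum_{t=1}^n\|e_t^TRF(\lambda_t)\|^2=\sum_{l=1}^j\|p_l(\Lambda)Ru_l-Rp_l(A)u_l\|^2\le jL^2\|R\|^2.$$

It follows that $\|D(\Lambda)YU\|_F\le jL^j\|R\|$, and therefore

$$\|D(\Lambda)Y\|\le(j+1)L^j\|R\|\le(2L)^j\|R\|.$$

The polynomial $q_1=D/D(0)$ satisfies (5.3).

The hypothesis $\varphi_d\le\eta$ also holds for $A^H$ [10]. Indeed, let $r$ be the step-$d$ residual of a unit vector $u$ for $A^H$. Its orthogonality conditions give $u^Hp(A)r=\|r\|^2$ for every $p\in\mathbb P_d^*$, and so $\|r\|\le\eta$.

We may thus apply the construction to $A^H=X^{-H}\bar\Lambda X^H$, with $i$ in place of $j$. After conjugating the coefficients, this gives $q_2\in\mathbb P_{id}^*$ with

$$\|Xq_2(\Lambda)\|\le(6L)^i\sigma_{i+1}.$$

If $q\in\mathbb P_m^*$ attains $E_m$, then the polynomial $q_2qq_1$ proves (5.1).

For (5.2), let $t=\lceil16\log_2(d+1)\rceil\ge16$. Restarting every $d$ steps shows that $\varphi_{td}\le2^{-t}$. Since

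$$60(td+1)^22^{-t}\le60\,t^22^{-7t/8}\le1,$$

the bound (5.1), with $td$ in place of $d$, gives (5.2). ∎

Taking $\eta=1/2$ gives (1.4). Example 2.8 shows that the delay $kd$ and the power $\eta^k$ in (5.1) are optimal. We do not know whether the logarithm in (5.2) is necessary.

## 6. Conclusions.

For a nonsingular diagonalizable matrix, $k$ extreme singular values of the eigenvector matrix can be removed from the classical GMRES bound at the price of a delay. Up to the explicit factors above, this delay is at most $k$ times the length of the initial stagnation, and it can be that long. No orthogonality among the eigenvectors and no well-conditioned spectral splitting are needed. The leveling identified by Sacchi and Simoncini holds for arbitrary eigenbases in the form (2.7), and the $k$ levels define a polynomial factor that removes the ill-conditioning from all later estimates. For accretive matrices with spectrum in a positive interval, the resulting weighted min-max problem gives the exact asymptotic worst case.

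## Appendix A. Solving the weighted minimization problem.

For a positive continuous function $v$ on $[\alpha,\beta]$, define

$$W_m(v)=\min_{p\in\mathbb P_m^*}\max_{[\alpha,\beta]}v|p|.$$

The map $\lambda(w)=\frac{\alpha+\beta}2-\frac{\beta-\alpha}4(w+w^{-1})$ sends the unit circle onto $[\alpha,\beta]$, and $\lambda(\rho)=0$. Let $\omega$ be the image under this map of the Poisson measure $(1-\rho^2)|e^{\mathrm i\theta}-\rho|^{-2}d\theta/2\pi$. Put $\mathcal G(v)=\exp\int\log v\,d\omega$.

The following facts are classical, and the proof uses the Bernstein–Szegő construction; see [18].

**LEMMA A.1.** *For nodes $\lambda_0<\dots<\lambda_m$ in $[\alpha,\beta]$, let $\ell_i$ be the value at zero of the $i$th Lagrange polynomial. Then*

$$W_m(v)\ge\Big(\sum_i|\ell_i|/v(\lambda_i)\Big)^{-1}, \tag{A.1}$$

*with equality for some choice of nodes. Moreover,*

$$W_m(v)=(2+o(1))\rho^m\mathcal G(v)\qquad(m\to\infty), \tag{A.2}$$

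*and for $t>-\alpha$,*

$$\mathcal G(\lambda+t)=\bigg(\frac{\sqrt{\alpha(\beta+t)}+\sqrt{\beta(\alpha+t)}}{\sqrt\alpha+\sqrt\beta}\bigg)^2. \tag{A.3}$$

*Proof.* The identity $1=\sum_i\ell_ip(\lambda_i)$ for $p\in\mathbb P_m^*$ gives (A.1). The $\ell_i$ are nonzero and alternate in sign. Hence equality holds whenever $vp$, for some real $p\in\mathbb P_m^*$, attains its maximum modulus with alternating signs at the nodes. Such nodes exist by the alternation theorem for the Haar system $v\lambda,\dots,v\lambda^m$.

Both $W_m$ and $\mathcal G$ are monotone and positively homogeneous in $v$. By the Weierstrass and Fejér–Riesz theorems, it therefore suffices to prove (A.2) when $v(\lambda(w))=1/|g(w)|$ on the circle, where $g$ is a real polynomial without zeros in the closed disk and $g(0)>0$. For $m\ge\deg g$, the formula

$$Q(\lambda(w))=\tfrac12\big(w^{-m}g(w)+w^mg(1/w)\big)$$

defines a real polynomial of degree at most $m$. On the circle, $vQ=\cos(m\theta-\arg g(e^{\mathrm i\theta}))$. The phase runs continuously from $0$ to $m\pi$ for $\theta\in[0,\pi]$, so $vQ$ alternates between $1$ and $-1$ at $m+1$ points. Thus

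$$W_m(v)=1/|Q(0)|=(2+o(1))\rho^m/g(\rho).$$

Poisson's formula gives $1/g(\rho)=\mathcal G(v)$, which proves (A.2).

Finally, on the circle $\lambda(w)+t=|a_+-a_-w|^2$, where $a_\pm=(\sqrt{\beta+t}\pm\sqrt{\alpha+t})/2$. Poisson's formula gives $\mathcal G(\lambda+t)=(a_+-a_-\rho)^2$, which is (A.3). ∎

## REFERENCES

[1] V. M. Adamjan, D. Z. Arov, and M. G. Krein, *Analytic properties of the Schmidt pairs of a Hankel operator and the generalized Schur–Takagi problem*, Mat. Sb. (N.S.), 86(128) (1971), pp. 34–75.

[2] J. Agler and J. E. McCarthy, *Pick Interpolation and Hilbert Function Spaces*, AMS, Providence, RI, 2002.

[3] F. L. Bauer and C. T. Fike, *Norms and exclusion theorems*, Numer. Math., 2 (1960), pp. 137–141.

[4] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, arXiv:2005.12960, 2020.

[5] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

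[6] A. K. Carr, E. de Sturler, and M. Embree, *Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix*, arXiv:2210.12053, 2022.

[7] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[8] L. Elsner, *An optimal bound for the spectral variation of two matrices*, Linear Algebra Appl., 71 (1985), pp. 77–80.

[9] M. Embree, *How descriptive are GMRES convergence bounds?*, Tech. report 99/08, Oxford University Computing Laboratory, 1999; updated as arXiv:2209.01231, 2022.

[10] V. Faber, J. Liesen, and P. Tichý, *Properties of worst-case GMRES*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1500–1519.

[11] S. D. Fisher and C. A. Micchelli, *The n-width of sets of analytic functions*, Duke Math. J., 47 (1980), pp. 789–801.

[12] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

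[13] A. Greenbaum and L. N. Trefethen, *GMRES/CR and Arnoldi/Lanczos as matrix approximation problems*, SIAM J. Sci. Comput., 15 (1994), pp. 359–368.

[14] S. Hyvönen and O. Nevanlinna, *Robust bounds for Krylov methods*, BIT, 40 (2000), pp. 267–290.

[15] P. Matalon and N. Spillane, *Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES*, arXiv:2506.17193, 2025.

[16] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[17] G. Sacchi and V. Simoncini, *A GMRES convergence analysis for localized invariant subspace ill-conditioning*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 542–563.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, Providence, RI, 1975.

[19] K.-C. Toh, *GMRES vs. ideal GMRES*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 30–36.

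[20] S. Treil and A. Volberg, *A fixed point approach to Nehari's problem and its applications*, Oper. Theory Adv. Appl., 71 (1994), pp. 165–186.
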